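\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\wb}{\overline{w}_p}
\newcommand{\Op}[1]{\widetilde{\mathcal{T}}^{#1}_{PO}}
\newcommand{\Pp}{\mathfrak{P}_p(\mathbb{R})}

\title{Distributional Value Iteration under Partial Observability:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A planner that sees its environment only through a noisy sensor may need the whole distribution of its return. Preuett, Zhang and Ahmad show that, in a finite Partially Observable Markov Decision Process (POMDP) with a unique optimal policy, distributional value iteration converges in the supremum $p$-Wasserstein distance. We give a short, self-contained proof for all $p\in[1,\infty]$. By the intermediate value theorem, a unique optimal policy takes the same action at every belief, so the action gap $g$ is the least of finitely many positive numbers. One induction then bounds the error after $k$ backups by a multiple of $\gamma^k/g$. The proof needs no continuity of the belief update, no compactness argument, no burn-in period and no fixed-point theorem. It also shows that a single $\psi$-vector describes the optimal return.
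\end{abstract}

\section{Introduction}

Distributional Reinforcement Learning (DistRL) applies Bellman backups to the law of the return \citep{bdm,book}. For a fixed policy these backups contract. Control is more delicate, because a small change in a mean can switch the greedy action and so replace one distribution by a very different one.

\citet{source} carry this theory over to Partially Observable Markov Decision Processes (POMDPs). Their main result has two parts: the evaluation operator is a $\gamma$-contraction (their Theorem~1), and the iterates of the optimality operator converge when the optimal policy is unique (their Theorem~2). The first part is a standard coupling argument. The work lies in the second, where the greedy action must be controlled on a continuum of beliefs.

In this note we prove both parts from the definitions. We keep the standard coupling and simplify the control argument. There are three contributions:
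\begin{itemize}
    \item \textbf{Reduction to Finitely Many Numbers.}
    A unique optimal policy is constant. The optimal action values are then linear in the belief, and the action gap can be read off at the vertices of the simplex.
    \item \textbf{Convergence by One Induction.}
    At each backup, either the greedy policy is optimal and the error contracts, or the bound to be proved is so large that it holds trivially. This gives an explicit rate, valid from the first iterate.
    \item \textbf{Representation by One $\psi$-Vector.}
    The finite representation of the optimal return follows from the same reduction, by conditioning on the initial state.
\end{itemize}

\section{Setting}

We use the model of \citet{source}: a POMDP $\langle \mathcal{S},\mathcal{A},\mathcal{O},T,\Omega,b_0,\mathcal{R},\gamma\rangle$ with finite state, action and observation sets and $0\le\gamma<1$. We take $|\mathcal{A}|\ge2$, since with one action control is the same as evaluation. Beliefs lie in the simplex $\Delta$, whose vertices are $e_s$, $s\in\mathcal{S}$.

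Taking action $a$ at belief $b$ produces a reward $R$ and an observation $O$, with
\[
    P(O=o\mid b,a)=\sum_{s,s'}b(s)\,T(s,a,s')\,\Omega(o,s',a).
\]
The next belief is the Bayes posterior $B'=\tau(b,a,O)$. Fix $p\in[1,\infty]$. The joint law of $(R,O)$ is determined by $(b,a)$, and we require of $R$ only that, for some constant $\rho<\infty$,
\begin{equation}\label{eq:reward}
    \E_{b,a}[R]=\sum_s b(s)\mathcal{R}(s,a),\qquad \|R\|_p\le\rho .
\end{equation}
This covers the belief-averaged reward. It also covers a reward sampled at the hidden state, whether bounded as in \citet{source} or of finite $p$-th moment as in \citet{earlier}.

A policy $\pi(a\mid b)$ generates a trajectory $(B_t,A_t,R_t)_{t\ge0}$ from $B_0=b$. Each $B_t$ takes finitely many values, so no measurability in $b$ is needed. The policy is \emph{optimal} if it maximizes $V^\pi(b)=\E\sum_t\gamma^tR_t$ at every $b\in\Delta$.

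\subsection{Conditional Plans and $\alpha$-Vectors}

We recall the classical description of optimal values \citep{smallwood,sondik}. A conditional plan $\sigma$ assigns an action to each finite string of observations. Let $\alpha_\sigma(s)$ be its expected discounted return from the hidden state $s$, so that $|\alpha_\sigma(s)|\le\rho/(1-\gamma)$. Put
\begin{equation}\label{eq:plans}
    Q^*(b,a)=\sup\{\alpha_\sigma\cdot b:\sigma\text{ begins with }a\},\qquad V^*(b)=\max_aQ^*(b,a).
\end{equation}
The continuations after different observations can be chosen separately, which gives
\begin{equation}\label{eq:bellman}
    Q^*(b,a)=\E_{b,a}\bigl[R+\gamma V^*(B')\bigr].
\end{equation}
Telescoping \eqref{eq:bellman} yields $V^*(b)-V^\pi(b)=\E\sum_t\gamma^t\,[V^*(B_t)-Q^*(B_t,A_t)]$. Hence $\pi$ is optimal exactly when it uses only maximizers of $Q^*(b,\cdot)$ at every $b$, and then $V^\pi=V^*$. In particular, \emph{the optimal policy is unique exactly when $Q^*(b,\cdot)$ has a single maximizer at every belief}. This is also how \citet{source} use the hypothesis.

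\subsection{Distributional Reinforcement Learning}

Let $\Pp$ be the set of laws $\mu$ of real random variables with finite $L^p$ norm, written $\|\mu\|_p$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $\|G-G'\|_p$ over couplings of $G\sim\mu$ and $G'\sim\nu$. By Jensen's and Minkowski's inequalities,
\begin{equation}\label{eq:sandwich}
    |\operatorname{mean}\mu-\operatorname{mean}\nu|\;\le\;W_p(\mu,\nu)\;\le\;\|\mu\|_p+\|\nu\|_p .
\end{equation}
For return-distribution functions $\eta,\eta'\in\Pp^\Delta$, write
\[
    \wb(\eta,\eta')=\sup_bW_p(\eta(b),\eta'(b)),\qquad
    \|\eta\|=\sup_b\|\eta(b)\|_p,\qquad
    V_\eta(b)=\operatorname{mean}\eta(b).
\]
We call $\eta$ \emph{bounded} if $\|\eta\|<\infty$.

\section{Convergence Under Partial Observability}

\subsection{The Evaluation and Optimality Operators}

To define $(\Op{\pi}\eta)(b)$, draw $A\sim\pi(\cdot\mid b)$, then $(R,B')$, and then, given all of these, $G\sim\eta(B')$. The result is the law of $R+\gamma G$. Let $\eta^\pi(b)$ be the law of $\sum_t\gamma^tR_t$ from $B_0=b$. The Markov property and Minkowski's inequality give
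\begin{equation}\label{eq:basic}
    \Op{\pi}\eta^\pi=\eta^\pi,\qquad
    \|\eta^\pi\|\le\frac{\rho}{1-\gamma},\qquad
    \|\Op{\pi}\eta\|\le\rho+\gamma\|\eta\| .
\end{equation}
The optimality operator is $\Op{*}\eta=\Op{\pi}\eta$, where $\pi$ is any policy that uses only maximizers of
\begin{equation}\label{eq:greedy}
    Q_\eta(b,a)=\E_{b,a}\bigl[R+\gamma V_\eta(B')\bigr].
\end{equation}
Ties may be broken differently at each backup. In every case $(\Op{*}\eta)(b)$ has mean $\max_aQ_\eta(b,a)$.

\begin{restatable}{theorem}{evalThm}\label{thm:eval}
For every policy $\pi$ and all $\eta,\eta'\in\Pp^\Delta$,
\[
    \wb(\Op{\pi}\eta,\Op{\pi}\eta')\le\gamma\,\wb(\eta,\eta').
\]
\end{restatable}
\noindent\textit{The proof is in Appendix~\ref{app:eval}.}

\medskip
By \eqref{eq:basic} and Theorem~\ref{thm:eval}, $\eta^\pi$ is the only bounded fixed point of $\Op{\pi}$. For control, the key fact is that the optimal action cannot change along a segment of beliefs without passing through a tie.

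\begin{restatable}{lemma}{constLem}\label{lem:const}
If the optimal policy $\pi^*$ is unique, it takes the same action $a^*$ at every belief. Let $\alpha_a$ be the $\alpha$-vector of the plan ``$a$ once, then $a^*$ forever''. Then for all $b\in\Delta$ and $a\ne a^*$,
\[
    Q^*(b,a^*)-Q^*(b,a)\;\ge\;g:=\min_{s\in\mathcal{S},\;a'\ne a^*}\bigl(\alpha_{a^*}(s)-\alpha_{a'}(s)\bigr)\;>\;0 .
\]
\end{restatable}
\noindent\textit{The proof is in Appendix~\ref{app:const}.}

\begin{restatable}{theorem}{optThm}\label{thm:opt}
Let $p\in[1,\infty]$ and assume that the optimal policy $\pi^*$ is unique. From any bounded $\eta_0$, the iterates $\eta_{k+1}=\Op{*}\eta_k$ converge to $\eta^{\pi^*}$ in $\wb$. More precisely, with $M=\max\{\|\eta_0\|,\rho/(1-\gamma)\}$,
\[
    \wb(\eta_k,\eta^{\pi^*})\;\le\;\frac{4M}{g}\,\gamma^k\,\wb(\eta_0,\eta^{\pi^*})\qquad\text{for all }k\ge0 .
\]
\end{restatable}
\noindent\textit{The proof is in Appendix~\ref{app:opt}.}

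\medskip
Boundedness costs no generality. \citet{source} write $\eta_0\in\Pp$, and one such law used at every belief is bounded. If $\eta_0$ is instead an arbitrary element of $\Pp^\Delta$, the iterates converge to $\eta^{\pi^*}$ \emph{if and only if} one of them is bounded. Indeed, Theorem~\ref{thm:opt} applies from a bounded iterate onward, and any function at finite distance from $\eta^{\pi^*}$ is bounded. Section~\ref{sec:examples} shows that the excluded case occurs.

The version indexed by belief--action pairs is covered too. If $\zeta_k(b,a)$ are its iterates, let $\eta_k(b)$ be their mixture under the greedy policy. Then $\zeta_{k+1}(\cdot,a)=\Op{a}\eta_k$, where $a$ stands for the constant policy, and $\eta_{k+1}=\Op{*}\eta_k$. Theorem~\ref{thm:eval} transfers convergence from $\eta_k$ to $\zeta_{k+1}$.

The closest proofs are those of \citet{earlier,source}, which adapt the tabular argument of \citet[Theorem~7.9]{book}. They assume that $\tau$ is continuous, pass continuity on to the action values and to their two largest entries, and obtain a positive gap by compactness. They then choose a time after which the greedy policy is optimal and restart the iteration there, with the fixed point supplied by Banach's theorem. \citet{kaya} likewise wait for the greedy policy to stabilize, in a finite model of joint returns. Here Lemma~\ref{lem:const} replaces the first stage and one induction replaces the second. Dropping the assumption on $\tau$ matters, since it can fail. With three absorbing states and a sensor that reports only whether the state is the third, the posterior after ``no'' has no limit as $b\to e_3$.

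Several ingredients are inherited. The proof of Theorem~\ref{thm:eval} is the known one, and we claim no improvement on it; see \citet{rosler}, \citet[Lemma~3]{bdm} and \citet[Proposition~4.15]{book}. Contraction of the means is in \citet[Lemma~4]{bdm}. That an error below half the gap preserves the greedy action is the classical turnpike argument \citep{shapiro}, and the proofs above use it too. Ties between adjacent decision regions are a familiar feature of POMDPs. What we add is the use of those ties to make the gap a finite minimum, and the induction that yields the rate.

\subsection{A Single $\psi$-Vector}

A $\psi$-vector, as introduced by \citet{earlier,source}, is a family $\Psi=(\psi^s)_{s\in\mathcal{S}}$ of return laws. At belief $b$ it represents the mixture $\langle\Psi,b\rangle=\sum_sb(s)\psi^s$. Let $Z^*(b)$ be the law of the discounted reward that $\pi^*$ collects along the \emph{hidden} trajectory when the initial state has law $b$. This law has mean $V^*(b)$. It may differ from $\eta^{\pi^*}(b)$, because the belief update does not condition on rewards.

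\begin{corollary}\label{cor:psi}
If the optimal policy is unique, then $Z^*(b)=\langle\Psi,b\rangle$ for all $b\in\Delta$, where $\psi^s=Z^*(e_s)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:const} the action is always $a^*$, whatever the prior. Condition on the initial state.
\end{proof}

So, for this return, the finite family in Theorem~3 of \citet{source} can be taken to have one member, and $Z^*$ is linear in the belief.

\section{Examples}\label{sec:examples}

Three small examples mark the limits of Theorem~\ref{thm:opt}.

\paragraph{The Optimality Operator Is Not a Contraction.}
Outside the statement of their Theorem~2, \citet{source} also call $\Op{*}$ a $\gamma$-contraction. That stronger claim is false even under uniqueness, as \citet[Proposition~1]{bdm} showed for MDPs. Here is an example of the same kind in the present model.

Let $\mathcal{S}=\{-1,0,1\}$, $\mathcal{A}=\{0,1\}$ and $\gamma=1/2$, with a perfect sensor. Action $0$ leads to state $0$, and action $1$ leads to $\pm1$ with equal probability. The reward is $s-ca$, where $0<c<1/6$. The next state has mean zero under both actions, so $Q^*(b,a)=\sum_sb(s)s-ca$. Thus $a^*=0$, $g=c$ and $\eta^{\pi^*}(e_s)=\delta_s$.

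Let $\eta$ agree with $\eta^{\pi^*}$ except that $\eta(e_{\pm1})=\delta_{\pm1+3c}$. At $e_0$ the greedy action for $\eta$ is $1$, and $(\Op{*}\eta)(e_0)$ is uniform on the two points $(c\pm1)/2$. Since $\Op{*}\eta^{\pi^*}=\eta^{\pi^*}$,
\[
    \wb(\Op{*}\eta,\Op{*}\eta^{\pi^*})\;\ge\;\tfrac12\;>\;3c\;=\;\wb(\eta,\eta^{\pi^*}).
\]
With $\eta_0=\eta$ we have $M\le4$, while any valid prefactor in Theorem~\ref{thm:opt} is at least $1/(3g)$. The order $1/g$ is therefore necessary.

\paragraph{Unbounded Initial Functions.}
Take two absorbing states, one observation, $\gamma>0$, and two actions paying $0$ and $-1$. The belief never moves and the first action is always greedy. If $\eta_0(b)=\delta_{h(b)}$ with $h:\Delta\to\mathbb{R}$ unbounded, then $\eta_k(b)=\delta_{\gamma^kh(b)}$. Every iterate is at infinite distance from $\eta^{\pi^*}\equiv\delta_0$.

\paragraph{Two-State Noisy-Sensor.}
In this test domain of \citet{source}, the reward depends only on the state. \emph{Go} switches the state with probability $0.9$, and \emph{Stay} keeps it with probability $0.9$. For either choice of $a^*$,
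\[
    (\alpha_{\mathit{Go}}-\alpha_{\mathit{Stay}})(s_0)
    =0.8\,\gamma\,\bigl(\alpha_{a^*}(s_1)-\alpha_{a^*}(s_0)\bigr)
    =-(\alpha_{\mathit{Go}}-\alpha_{\mathit{Stay}})(s_1),
\]
so $g\le0$. By Lemma~\ref{lem:const} the optimal policy is not unique, and the theorem does not apply to this domain.

\section{Conclusion}

We gave an elementary proof that distributional value iteration converges in a finite POMDP with a unique optimal policy. It covers every $p\in[1,\infty]$ and every initial function for which the conclusion is true, and it supplies a rate.

The proof also shows how restrictive the hypothesis is. Uniqueness on the whole simplex holds only when the optimal agent ignores its observations. Guarantees for problems in which sensing matters will have to allow ties at some beliefs. We have not treated projected or point-based backups.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:eval}}\label{app:eval}

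\evalThm*

\begin{proof}
We may assume $\gamma>0$ and $\wb(\eta,\eta')<\infty$. Fix $c>\wb(\eta,\eta')$ and a belief $b$, and draw $(A,R,B')$. Given these, draw $(G,G')$ from a coupling of $\eta(B')$ and $\eta'(B')$ under which $G-G'$ has $L^p$ norm at most $c$. Only finitely many couplings have to be chosen. Then $R+\gamma G$ and $R+\gamma G'$ have laws $(\Op{\pi}\eta)(b)$ and $(\Op{\pi}\eta')(b)$, and their difference has $L^p$ norm at most $\gamma c$. Take the supremum over $b$ and let $c$ decrease to $\wb(\eta,\eta')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:const}}\label{app:const}

\constLem*

\begin{proof}
By \eqref{eq:plans}, each $Q^*(\cdot,a)$ is a supremum of linear functions with uniformly bounded coefficients, so it is Lipschitz. Let $a^*$ be the optimal action at $b_0$. The function
\[
    f(b)=Q^*(b,a^*)-\max_{a\ne a^*}Q^*(b,a)
\]
is continuous and positive at $b_0$. It has no zero, because a zero would give two optimal actions. By the intermediate value theorem on segments from $b_0$, it is positive on all of $\Delta$. Thus $\pi^*\equiv a^*$, and \eqref{eq:bellman} gives $Q^*(b,a)=\alpha_a\cdot b$. Therefore $g=\min_sf(e_s)>0$, and $(\alpha_{a^*}-\alpha_a)\cdot b\ge g$ for $a\ne a^*$.
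\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\optThm*

\begin{proof}
Put $d_k=\wb(\eta_k,\eta^{\pi^*})$ and $\epsilon_k=\gamma^kd_0$. By \eqref{eq:basic}, $\|\eta^{\pi^*}\|\le M$ and $\|\eta_k\|\le M$ for all $k$, so $d_k\le2M$ by \eqref{eq:sandwich}. We show by induction that
\[
    \sup_b|V_{\eta_k}(b)-V^*(b)|\le\epsilon_k
    \qquad\text{and}\qquad
    d_k\le\frac{4M}{g}\,\epsilon_k .
\]
For $k=0$ these follow from \eqref{eq:sandwich} and $g\le2M$. Assume them for $k$. Subtracting \eqref{eq:bellman} from \eqref{eq:greedy} gives $|Q_{\eta_k}-Q^*|\le\epsilon_{k+1}$ everywhere. Maximizing over actions gives the first inequality for $k+1$. For the second there are two cases.
\begin{itemize}
    \item If $2\epsilon_{k+1}<g$, then by Lemma~\ref{lem:const} the only maximizer of $Q_{\eta_k}(b,\cdot)$ is $a^*$, for every $b$. So $\eta_{k+1}=\Op{\pi^*}\eta_k$, and Theorem~\ref{thm:eval} gives $d_{k+1}\le\gamma d_k\le(4M/g)\,\epsilon_{k+1}$.
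    \item If $2\epsilon_{k+1}\ge g$, then $d_{k+1}\le2M\le(4M/g)\,\epsilon_{k+1}$. \qedhere
\end{itemize}
\end{proof}

\end{document}
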